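# A short proof of longitudinal identification in the self-censoring model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In longitudinal health records, whether a variable is measured often depends on its own value. Díaz (2026) showed that the mean outcome under a modified treatment policy can still be identified by using treatment as a shadow variable, even when confounders are missing and the bridge functions that correct for missingness are not unique. We give a short, self-contained proof of this theorem from one change-of-measure identity. Applied forward in time, the identity produces the post-intervention law. Applied backward, it collapses the sequential regressions, for any choice of bridges and any memory length. No g-formula, auxiliary counterfactual, or comparison between regression sequences is needed. We also show that a square-integrability condition left tacit in the theorem cannot be dropped. The same identity proves the companion theorem for observed-history adjustment, after a necessary amendment to its confounding assumption.

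## 1 Introduction

Electronic health records describe a patient only on the days when the patient seeks care. Since illness is a reason to seek care, the gaps in the record are informative, and they affect confounders as well as outcomes. An analysis of a time-varying treatment must then handle confounding and nonignorable missingness together.

Each problem has its own literature. The g-formula of Robins (1986) was developed for policies that depend on the natural value of treatment by Richardson and Robins (2013), Young et al. (2014), and Díaz et al. (2023). Shadow variables turn nonignorable missingness into an integral equation (D'Haultfœuille, 2010; Miao et al., 2024), and Chen et al. (2023) use treatment in that role. Li et al. (2023), building on Severini and Tripathi (2012), show that an adjoint range condition identifies a mean even when the equation has many solutions.

The closest work is Díaz (2026), which joins these two lines. Its main identification result, Theorem 4, covers adjustment for a partly unobserved covariate history. The proof given there, which is the only one we know of, rests on eight lemmas (Lemmas 1 and 4–10). It builds auxiliary counterfactuals and derives a g-formula in terms of latent regressions. It matches these with the regressions formed from the true bridges, first for unlimited memory and then for finite memory. Finally, it replaces the bridges one at a time and propagates each change back to baseline.

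Our proof has three steps. First, we verify a one-period change of measure that carries the future exogenous variables along with the history. This takes the place of the auxiliary counterfactuals and the g-formula. Second, we write each pseudo-outcome as an ordinary one plus a multiple of the bridge residual, and observe that the extra term has weighted mean zero. Third, we use the same change of measure to step back one period. The only regression sequence that appears is the one in the statement of the theorem.

Several ingredients are borrowed. Reading weights as a change to the interventional law is the classical pseudo-population argument (Robins et al., 2000). Restricted to regression functions, our identity has the form that defines the recursive Riesz representers of Chernozhukov et al. (2022). The adjoint calculation is the one in Li et al. (2023) and Díaz (2026). From Díaz (2026) we also keep the weights, the conditional independence arguments in our Lemma 2, and the idea of invoking the range condition at a splice of true and chosen bridges. Everything we use is proved below.

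## 2 Observed data and causal model

Fix an outcome time $t+1$. At time $s$, let $C_s$ be the covariates, $R_s$ the visit indicator, and $A_s$ the treatment, with $R_1=1$. All variables take values in standard Borel spaces, and bars denote histories. The structural equations are

$$
\begin{aligned}
C_s&=f_{C,s}(\bar A_{s-1},\bar R_{s-1},\bar C_{s-1},U_{C,s}),\\
R_s&=f_{R,s}(\bar A_{s-1},\bar R_{s-1},\bar C_s,U_{R,s}),\\
A_s&=f_{A,s}(\bar A_{s-1},\bar R_s,\bar C_s,U_{A,s}).
\end{aligned}
$$

We observe $A_s$ and $L_s$, where $L_s$ equals $C_s$ if $R_s=1$ and a missing-value symbol otherwise. The observed and full histories are $H_s=(\bar L_s,\bar A_{s-1})$ and $F_s=(\bar C_s,\bar A_{s-1})$. The outcome is $Y=h(C_{t+1})$.

At each $s\le t$, a policy replaces the treatment produced by $f_{A,s}$ with an assigned treatment, which then enters all later equations. The policy may use randomizers $\epsilon_s$ with known laws, independent of one another and of the exogenous variables. A superscript $d$ marks random variables under the policy, with $A_s^d$ the assigned treatment. The target is $\theta=\mathsf E(Y^d)$, where $Y^d$ is integrable.

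We write $\tilde A_s$ for the result of applying the time-$s$ rule to the *factual* data. We write $W_s$ for the vector of all exogenous variables and randomizers with time index at least $s$.

## 3 Causal effects under observed-history adjustment

We begin with the easier setting, in which $\tilde A_s=d_s(A_s,H_s)$. Let $g_s$ and $g_s^d$ be the conditional laws of $A_s$ and $\tilde A_s$ given $H_s$.

**Assumption O1 (No unmeasured confounding).** For $s\le t$, $A_s\perp\!\!\!\perp(\bar C_s,W_{s+1})\mid H_s$.

**Assumption O2 (Support).** For $s\le t$, $g_s^d$ has a density $\omega_s$ with respect to $g_s$ at almost every history reached under the policy.

Set $\Omega_s=\prod_{j\le s}\omega_j(A_j,H_j)$ and $\Omega_0=1$.

**Assumption O3 (Shadow variable and positivity).** $A_t\perp\!\!\!\perp R_{t+1}\mid H_t,C_{t+1}$, and $\mathsf P(R_{t+1}=1\mid H_t,C_{t+1})>0$ almost surely.

**Assumption O4 (Range condition).** Some square-integrable $\lambda(A_t,H_t)$ satisfies
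$$
\mathsf E(\Omega_tY\mid R_{t+1}=1,H_t,C_{t+1})=\mathsf E(\lambda\mid R_{t+1}=1,H_t,C_{t+1}).
$$

**Theorem 1 (Identification from the observed history).** *Assume O1–O4, and let $\beta(H_t,C_{t+1})$ be any square-integrable solution of*
$$
\mathsf E(R_{t+1}\beta\mid A_t,H_t)=1. \tag{1}
$$
*Starting from $q_{t+1}=R_{t+1}\beta Y$, put $m_s(A_s,H_s)=\mathsf E(q_{s+1}\mid A_s,H_s)$ and $q_s=m_s(\tilde A_s,H_s)$. Then, for every $\lambda$ as in O4,*
$$
\theta=\mathsf E(\Omega_tR_{t+1}\beta Y)=\mathsf E(\lambda)=\mathsf E\{m_1(\tilde A_1,H_1)\}.
$$

This is Theorem 2 and Corollary 1 of Díaz (2026), with one change. In place of O1, that paper assumes $U_{A,s}\perp\!\!\!\perp W_{s+1}\mid H_s$ and interprets this as the absence of unmeasured common causes. That condition still allows confounding by an unrecorded past covariate, and Example 1 in Appendix A.3 shows that the conclusion can then fail. The issue does not arise in the main theorem below, because $F_s$ contains $\bar C_s$.

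## 4 Causal effects under full-history adjustment

Fix a memory length $k\in\{1,2,\ldots,\infty\}$ and let $\ell_s=\max(s-k+1,1)$. Define the retained state, the remote history, and two complete-case indicators by

$$
\begin{aligned}
X_s&=(C_{\ell_s},A_{\ell_s},\ldots,A_{s-1},C_s), & I_s&=R_{\ell_s}\cdots R_s,\\
\mathcal R_s&=(C_j,A_j,R_j:j<\ell_s), & J_s&=R_1\cdots R_s.
\end{aligned}
$$

For known rules $d_s$ and $\rho_s$, the policy is

$$
\tilde A_s=\begin{cases}d_s(A_s,X_s),&R_s=1,\\ \rho_s(A_s,\epsilon_s),&R_s=0.\end{cases}
$$

In Díaz (2026), $X_s$, $I_s$ and $\rho_s$ are written $F_s^{(k)}$, $J_s^{(k)}$ and $t_s$.

### 4.1 Identification assumptions

Assumptions F1–F8 are Assumptions 8–15 of Díaz (2026), in the same order. They are imposed for every $s\le t$, and F2 also for $s=t+1$.

**Assumption F1 (Sequential randomization).** $(U_{R,s},U_{A,s})\perp\!\!\!\perp W_{s+1}\mid F_s$.

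**Assumption F2 (Exclusion of past visits).** None of $f_{C,s},f_{R,s},f_{A,s}$ depends on $\bar R_{s-1}$.

**Assumption F3 (Treatment without a visit).** If $R_s=0$, then $A_s=\alpha_s(X_s)$ for a known function $\alpha_s$.

Let $g_s(\cdot\mid x)$ be the law of $A_s$ given $I_s=1$ and $X_s=x$, and let $g_s^d(\cdot\mid x)$ be its image under $d_s(\cdot,x)$. For $s\ge2$, let $g_s^\rho(\cdot\mid x)$ be the law of $\rho_s(\alpha_s(x),\epsilon_s)$. We state the support condition in the form needed to define the weights.

**Assumption F4 (Support).** At almost every state reached under the policy, $g_s^d$ and $g_s^\rho$ have densities $\omega_s^d$ and $\omega_s^\rho$ with respect to $g_s$.

**Assumption F5 (Shadow variable).** $A_s\perp\!\!\!\perp R_{s+1}\mid J_s=1,F_s,C_{s+1}$.

**Assumption F6 (Visit positivity).** $\mathsf P(R_{s+1}=1\mid J_s=1,F_s,C_{s+1})>0$ almost surely on $\{J_s=1\}$.

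**Assumption F7 (Markov conditions).**
$$
\begin{aligned}
&\text{(M1)} & C_{s+1}&\perp\!\!\!\perp\mathcal R_s\mid X_s,A_s,\\
&\text{(M2)} & A_s&\perp\!\!\!\perp\mathcal R_s\mid I_s=1,X_s,\\
&\text{(M3)} & R_{s+1}&\perp\!\!\!\perp\mathcal R_s\mid I_s=1,X_s,A_s,C_{s+1}.
\end{aligned}
$$

### 4.2 Identification

A *bridge* at time $s$ is a function $\beta_s(X_s,C_{s+1})$ that is square-integrable on $\{I_sR_{s+1}=1\}$ and solves
$$
\mathsf E(R_{s+1}\beta_s\mid I_s=1,A_s,X_s)=1. \tag{2}
$$

Given bridges $\beta_1,\ldots,\beta_t$, start from $\nu_{t+1}=Y$ and $q_{t+1}=R_{t+1}\beta_tY$, and define backward in time

$$
\begin{aligned}
m_s(a,x)&=\mathsf E(q_{s+1}\mid I_s=1,A_s=a,X_s=x), && s\ge1,\\
\nu_s&=m_s\{\rho_s(\alpha_s(X_s),\epsilon_s),X_s\}, && s\ge2,\\
q_s&=R_s\big[m_s\{d_s(A_s,X_s),X_s\}+(\beta_{s-1}-1)\nu_s\big], && s\ge2.
\end{aligned} \tag{3}
$$

Equations (2) and (3) involve only the observed-data law and the known laws of the randomizers. With the densities evaluated at $(A_s,X_s)$, define the weights
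$$
\Omega_0=1,\qquad \Omega_1=\omega_1^d,\qquad \Omega_s=\Omega_{s-1}R_s\{\omega_s^d+(\beta_{s-1}-1)\omega_s^\rho\}\quad(s\ge2). \tag{4}
$$

**Assumption F8 (Sequential range condition).** For every collection of bridges and every $s\le t$, some $\lambda(A_s,X_s)$, square-integrable on $\{I_s=1\}$, satisfies
$$
\mathsf E(\Omega_s\nu_{s+1}\mid I_sR_{s+1}=1,X_s,C_{s+1})=\mathsf E(\lambda\mid I_sR_{s+1}=1,X_s,C_{s+1}). \tag{5}
$$

The *true bridge* is $\beta_s^0=1/\mathsf P(R_{s+1}=1\mid I_s=1,X_s,C_{s+1})$. Let $\Omega_s^0$ denote the weights (4) formed from the true bridges.

We keep two integrability conventions that the original proof uses without listing them.

- The true bridges are square-integrable. That proof needs this to apply F8, and Example 2 in Appendix B.3 shows that the theorem is false without it.
- The variables averaged in (3) and (5) are integrable on the conditioning events, and $\Omega_s^0\nu_{s+1}R_{s+1}(\beta_s-\beta_s^0)$ is integrable. This last product is the one that the original proof integrates through its Lemma 10.

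**Theorem 2 (Identification from the full history; Díaz, 2026, Theorem 4).** *Under F1–F8, for every choice of bridges $\beta_1,\ldots,\beta_t$,*
$$
\theta=\mathsf E\big[m_1\{d_1(A_1,C_1),C_1\}\big]. \tag{6}
$$
*In particular, the right-hand side does not depend on that choice.*

The proof consists of Appendices A.1, B.1 and B.2.

## 5 Conclusion

Both theorems follow from the fact that one factor of the weight exchanges the natural treatment for the assigned one. This exchange gives the weights their causal meaning, and it also links consecutive regressions. An arbitrary bridge adds one residual term in each period, which the range condition removes in that same period. Our results concern identification, and we have not revisited the gradients or remainder bounds of Díaz (2026).

## A Proofs for observed-history adjustment

### A.1 An auxiliary result for both settings

Let $Z_s=(H_s,\bar C_s,W_{s+1})$ in the setting of §3, and $Z_s=(F_s,W_{s+1})$ in the setting of §4. Together with the treatment at time $s$, this vector holds everything needed to run the system forward. In §4 this is a consequence of F2. Hence the structural equations and the policy define maps $\Phi_s$ with
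$$
(\tilde A_{s+1},Z_{s+1})=\Phi_s(A_s,Z_s)\quad(s<t),\qquad Y=\Phi_t(A_t,Z_t).
$$
Under the policy, the same equations receive the assigned treatments, so
$$
(A_1^d,Z_1^d)=(\tilde A_1,Z_1),\qquad (A_{s+1}^d,Z_{s+1}^d)=\Phi_s(A_s^d,Z_s^d),\qquad Y^d=\Phi_t(A_t^d,Z_t^d).
$$

**Lemma 1 (Reweighting).** *Let $w_0=1$, and let $w_1,\ldots,w_s\ge0$ be random weights such that, for $1\le j\le s$ and all measurable $u\ge0$,*
$$
\mathsf E\{w_j\,u(A_j,Z_j)\}=\mathsf E\{w_{j-1}\,u(\tilde A_j,Z_j)\}. \tag{7}
$$
*Then the law of $(A_s,Z_s)$ under $w_s\,d\mathsf P$ is the law of $(A_s^d,Z_s^d)$. In particular, if $s<t$, then $Z_{s+1}$ has its post-intervention law under $w_s\,d\mathsf P$. If $s=t$, then $\mathsf E(w_tY)=\theta$.*

*Proof.* By (7), the law of $(A_s,Z_s)$ under $w_s\,d\mathsf P$ is that of $(\tilde A_s,Z_s)$ under $w_{s-1}\,d\mathsf P$. For $s=1$ this is the claim. For $s>1$, apply $\Phi_{s-1}$ to the claim at time $s-1$. The last two assertions follow by applying $\Phi_s$. ∎

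By taking positive and negative parts, (7) extends to signed $u$. If either integrand is integrable, so is the other, and their means agree.

### A.2 Proof of Theorem 1

We verify (7) for $w_s=\Omega_s$ by induction on $s$. By O1, the laws of $A_s$ and $\tilde A_s$ given $Z_s$ are $g_s$ and $g_s^d$. By O2 and Lemma 1 at the previous time, $g_s^d=\omega_sg_s$ almost surely where $\Omega_{s-1}>0$. Since $\Omega_{s-1}$ is a function of $Z_s$, (7) follows. Thus $\theta=\mathsf E(\Omega_tY)$.

Let $\beta^0=1/\mathsf P(R_{t+1}=1\mid H_t,C_{t+1})$. By O3, $\mathsf E(R_{t+1}\beta^0\mid A_t,H_t,C_{t+1})=1$. So $\beta^0$ solves (1), and multiplying $\Omega_tY$ or $\lambda$ by $R_{t+1}\beta^0$ preserves its integrability and its mean. For $b=\beta^0$ and for $b=\beta$, O4 and (1) give
$$
\mathsf E(\Omega_tYR_{t+1}b)=\mathsf E(\lambda R_{t+1}b)=\mathsf E(\lambda).
$$
For $b=\beta$, integrability follows from Cauchy–Schwarz, because the conditional mean of $\Omega_t|Y|$ given $R_{t+1}=1,H_t,C_{t+1}$ is the absolute value of the square-integrable function in O4. For $b=\beta^0$, the left side is $\theta$. This proves the first two equalities.

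Finally, iterated expectation and (7) give
$$
\mathsf E(\Omega_sq_{s+1})=\mathsf E\{\Omega_sm_s(A_s,H_s)\}=\mathsf E(\Omega_{s-1}q_s).
$$
Taking $s=t,\ldots,1$ proves the last equality. ∎

### A.3 The confounding assumption

**Example 1 (Confounding by an unrecorded covariate).** Let $t=3$, $R_2=0$ and $R_3=R_4=1$. Let $U_{C,2}=U_{A,3}$ be one fair $\{0,1\}$ coin, with all other exogenous variables constant. Set $C_2=U_{C,2}$, $A_3=U_{A,3}$ and $Y=C_4=C_2$, and set the remaining covariates and treatments to zero. The policy assigns treatment $1$ at time $3$ and changes nothing else.

For each $s$, either $U_{A,s}$ or $W_{s+1}$ is constant, so $U_{A,s}\perp\!\!\!\perp W_{s+1}\mid H_s$. Assumptions O2–O4 hold with $\Omega_3=\lambda=2A_3$. Yet $\theta=1/2$ and $\mathsf E(\lambda)=1$.

## B Proofs for full-history adjustment

Throughout B.1 and B.2 we assume the hypotheses of Theorem 2.

### B.1 Auxiliary results

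**Lemma 2 (Conditional laws).** *For $s\le t$:*

*(i) $(\bar R_s,A_s)\perp\!\!\!\perp W_{s+1}\mid F_s$.*

*(ii) $(A_s,C_{s+1},R_{s+1},A_{s+1})\perp\!\!\!\perp(F_s,\bar R_s)\mid I_s=1,X_s$, with $A_{s+1}$ omitted if $s=t$.*

*(iii) On $\{J_s=1\}$, $\mathsf P(R_{s+1}=1\mid F_{s+1},\bar R_s)=1/\beta_s^0>0$.*

*Proof.* (i) Suppose that $\bar R_{s-1}\perp\!\!\!\perp W_s\mid F_s$, which is trivial for $s=1$. By F1, the three blocks $\bar R_{s-1}$, $(U_{R,s},U_{A,s})$ and $W_{s+1}$ are then mutually independent given $F_s$. By F2, $(R_s,A_s)$ is a function of $F_s$ and the middle block, which gives (i). Now condition also on $A_s$, and then on $C_{s+1}$, which is a function of $(F_s,A_s,W_{s+1})$. This gives $\bar R_s\perp\!\!\!\perp W_{s+1}\mid F_{s+1}$ and completes the induction.

(ii) On $\{I_s=1\}$, knowing $(F_s,\bar R_s)$ is the same as knowing $(X_s,\mathcal R_s)$. Given these, reveal the four coordinates in order. None of the successive conditional laws involves $\mathcal R_s$:

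- For $A_s$, use (M2).
- For $C_{s+1}$, drop $\bar R_s$ by (i) and use (M1).
- For $R_{s+1}$, use (M3).
- For $A_{s+1}$, use F3 if $R_{s+1}=0$. Otherwise $I_{s+1}=1$, and (M2) applies at time $s+1$. In each case the law is determined by $X_{s+1}$, a function of $(X_s,A_s,C_{s+1})$.

(iii) On $\{J_s=1\}$, F5 removes $A_s$ from the conditioning, and F6 makes the result positive. Part (ii) then replaces $(F_s,\bar R_s)$ by $(I_s=1,X_s)$. ∎

**Lemma 3 (Change of measure).** *The weights $w_s=\Omega_s^0$ satisfy (7) at all times $s\le t$.*

*Proof.* The weights are nonnegative because the true bridges are at least $1$. We argue by induction on $s$. By Lemma 1 at the previous time, F4 applies almost surely on $\{\Omega_{s-1}^0>0\}$. This event is determined by $(F_s,\bar R_{s-1})$, and $J_{s-1}=1$ on it.

On this event, condition on $(Z_s,\bar R_{s-1})$. By Lemma 2(i), the component $W_{s+1}$ does not affect the law of $(R_s,A_s)$. So, by Lemma 2(iii), a visit occurs with probability $\pi=1/\beta_{s-1}^0$. Given a visit, $A_s$ has law $g_s$ by Lemma 2(ii). The conditional law of $\tilde A_s$ is therefore
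$$
\pi g_s^d+(1-\pi)g_s^\rho=\{\omega_s^d+(\beta_{s-1}^0-1)\omega_s^\rho\}\,\pi g_s .
$$
For $s=1$, take $\pi=1$ and omit the terms in $\rho$. The measure $\pi g_s(da)$ on the right is the conditional probability of $\{R_s=1,A_s\in da\}$. Integrate $u(\cdot,Z_s)$ against both sides, multiply by $\Omega_{s-1}^0$, and take expectations. By (4), the result is (7). ∎

### B.2 Proof of Theorem 2

We first check that the true bridges may be used in F8. By Lemma 2(ii) and (iii), on $\{J_s=1\}$,
$$
\mathsf E(R_{s+1}\beta_s^0\mid I_s=1,A_s,X_s)=\mathsf E(R_{s+1}\beta_s^0\mid F_s,\bar R_s,A_s)=1.
$$
Lemma 2(ii) also gives $A_s\perp\!\!\!\perp J_s\mid I_s=1,X_s$. Hence $\beta_s^0$ solves (2) at almost every state $x$ with $\mathsf P(J_s=1\mid I_s=1,X_s=x)>0$. At the states where this probability is zero, redefine $\beta_s^0$ to equal $\beta_s$. This makes $\beta_s^0$ a bridge. It changes nothing on $\{J_s=1\}$, so the weights $\Omega^0$ are unaffected.

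Let $m_s,\nu_s,q_s$ be formed from the chosen bridges $\beta_1,\ldots,\beta_t$. Put $\tilde m_s=m_s(\tilde A_s,X_s)$ and $\tilde m_{t+1}=Y$. When $R_{s+1}=0$ we have $\tilde m_{s+1}=\nu_{s+1}$, by F3 if $s<t$ and by definition if $s=t$. Checking the two values of $R_{s+1}$ therefore gives
$$
q_{s+1}=\tilde m_{s+1}+(R_{s+1}\beta_s-1)\,\nu_{s+1},\qquad 1\le s\le t. \tag{8}
$$

We show by backward induction that **$\Omega_s^0\tilde m_{s+1}$ is integrable with mean $\theta$** for $s=t,\ldots,0$. The case $s=t$ follows from Lemmas 1 and 3, and the case $s=0$ is (6).

Assume the claim for some $s\ge1$. The weight $\Omega_s$ involves only bridges before time $s$, and $\nu_{s+1}$ involves only bridges after time $s$. So F8, applied to $(\beta_1^0,\ldots,\beta_{s-1}^0,\beta_s,\ldots,\beta_t)$, supplies a $\lambda$ for which (5) holds with $\Omega_s^0\nu_{s+1}$ on the left. This variable is integrable on $\{R_{s+1}=1\}$ because it appears in (5), and on $\{R_{s+1}=0\}$ because there it equals $\Omega_s^0\tilde m_{s+1}$. With $\Delta=\beta_s-\beta_s^0$,
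$$
\mathsf E\{\Omega_s^0\nu_{s+1}(R_{s+1}\beta_s-1)\}
=\mathsf E(\Omega_s^0\nu_{s+1}R_{s+1}\Delta)
=\mathsf E(I_s\lambda R_{s+1}\Delta)=0. \tag{9}
$$
The first equality is Lemma 2(iii), since $\Omega_s^0\nu_{s+1}$ is a function of $(F_{s+1},\bar R_s)$ and an independent randomizer, and vanishes unless $J_s=1$. The second is (5), since $\Delta$ is a function of $(X_s,C_{s+1})$. The third holds because both bridges solve (2).

Next, $q_{s+1}$ is a function of $X_s$, the vector in Lemma 2(ii), and an independent randomizer. Therefore
$$
\mathsf E(q_{s+1}\mid F_s,\bar R_s,A_s)=m_s(A_s,X_s)\quad\text{on }\{I_s=1\}. \tag{10}
$$
Using (8) with (9), then (10), and then (7), we obtain
$$
\theta=\mathsf E(\Omega_s^0\tilde m_{s+1})
=\mathsf E(\Omega_s^0q_{s+1})
=\mathsf E\{\Omega_s^0m_s(A_s,X_s)\}
=\mathsf E(\Omega_{s-1}^0\tilde m_s).
$$
Each step also carries integrability from left to right. This is the claim for $s-1$. ∎

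### B.3 Square-integrability of the true bridges

The following example is not part of the proof. It shows that the first convention in §4.2 cannot be removed.

**Example 2 (A unique square-integrable bridge with the wrong value).** Take $t=2$, $k=\infty$ and $C_1=0$. Let $A_1$, $G$ and $\epsilon_2$ each have mass $2^{-a}$ at $a=1,2,\ldots$, and let $B_2,B_3$ be fair $\{0,1\}$ coins, all five independent. Put
$$
D_{s+1}=A_sB_{s+1},\qquad C_2=D_2,\qquad C_3=(D_2,D_3),\qquad Y=\mathbf 1\{D_2D_3\ne0\}.
$$
For $s=2,3$, let $R_s=1$ with probability $2^{-D_s}$, using fresh noise. Let $A_2=G$ if $R_2=1$, and $A_2=1$ otherwise. The policy is $d_s(a,x)=a$ and $\rho_2(a,\epsilon)=\epsilon$. Then F1–F7 hold, all density ratios equal $1$, and $\theta=1/4$.

Fix a state and regard $\beta_s$ as a function of $D_{s+1}$. Equation (2) reads $\beta_s(a)=2^a\{2-\beta_s(0)\}$ for $a\ge1$. The event $\{R_{s+1}=1,D_{s+1}=a\}$ has conditional probability $4^{-a}/2$, so square-integrability forces $\beta_s(0)=2$. The only bridge is thus $\beta_s=2\cdot\mathbf 1\{D_{s+1}=0\}$, while $\beta_s^0=2^{D_{s+1}}$ is not square-integrable.

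It follows that $q_3=0$, and hence $m_2=\nu_2=m_1=0$. Also $\Omega_2Y=R_2\beta_1Y=0$. So F8 holds with $\lambda=0$ at both times, but the right-hand side of (6) is $0$ rather than $1/4$.
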